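# An Efficient Approximation Scheme for Minor-Free 2SAT and Unit-Coefficient Integer Programs with Two Variables per Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a satisfiable 2CNF formula on $n$ variables with non-negative weights, whose constraint graph is planar or excludes any other fixed minor, we find a $(1+\varepsilon)$-approximate minimum weight satisfying assignment in deterministic time $(1/\varepsilon)^{O(1/\varepsilon)}n^{O(1)}$. At the price of solving one linear program, the scheme extends to bounded integer programs with constraints $\pm x_i\pm x_j\ge c$ on the same graphs, with arbitrary ranges and with non-negative, convex, piecewise linear weight functions. To our knowledge no constant ratio below 2 has been published for either problem, even on planar graphs.

We also examine the two restrictions. On a grid with two layers, 2SAT is as hard to approximate as it is in general. Planar programs with coefficients $\pm1,\pm2$ already contain weighted vertex cover on string graphs.

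**Key words:** Integer Programming, Approximation Scheme, 2SAT, Planar Graphs, Graph Minors, Constraint Propagation.

## 1 Introduction

Our starting point is the work of Bar-Yehuda and Rawitz [3] on the following problem:

$$
\begin{array}{lll}
\text{(2VIP)} & \min \sum_{i=1}^n w_ix_i & \\
& \text{s.t.}\quad a_rx_{i_r}+b_rx_{j_r}\ge c_r & \forall r\in\{1,\dots,m\}\\
& \qquad\ \ x_i\in\{\ell_i,\dots,u_i\} & \forall i\in\{1,\dots,n\}
\end{array}
$$

where $i_r\neq j_r$, the coefficients and bounds are integers, and $w_i,\ell_i\ge0$. We call the system *unit* if all $a_r,b_r\in\{-1,1\}$. Unit systems include the *minimum weight 2-satisfiability problem* (2SAT), which includes the *minimum weight vertex cover problem* (VC). A 2-approximation was given for 2SAT by Gusfield and Pitt [13], and for 2VIP by Hochbaum, Megiddo, Naor and Tamir [15]. Bar-Yehuda and Rawitz obtain the same ratio by propagating bounds in the *constraint graph*, in which two variables are adjacent if they share a constraint.

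In general graphs 2SAT is no harder to approximate than VC. In planar graphs, however, VC has an approximation scheme, due to Baker [2], and this remains true whenever a fixed minor is excluded [6, 11]. We ask whether a planar constraint graph is of equal help when the constraints propagate.

The known methods do not answer this. The reduction from 2SAT to VC adds all implied clauses $x_i\vee x_j$, and it may turn a star into a complete bipartite graph. Baker's method cuts the graph along a few layers and repairs the solution near the cut, but with implications a repair may force expensive variables arbitrarily far away. Accordingly, the scheme of Khanna and Motwani [16] for planar minimization assumes positive formulas. The most general result we know is that of Mezei, Wrochna and Živný [19]. It requires *diagonalisable* constraints, whose solutions are connected by changes of one variable at a time. This fails already for $(x\to y)\wedge(y\to x)$.

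We present a deterministic $(1+\varepsilon)$-approximation algorithm for 2SAT and for unit 2VIP systems whose constraint graph has no $K_h$ minor. For fixed $h$ it takes time $(1/\varepsilon)^{O(1/\varepsilon)}n^{O(1)}$, plus one linear program in the integer case. The exponent of $n$ depends on neither $\varepsilon$ nor $h$. Table 1 summarizes the results.

The dependence on $\varepsilon$ is nearly optimal. Marx [18] showed that, under the Exponential Time Hypothesis, planar independent set has no scheme with running time $2^{O((1/\varepsilon)^{1-\delta})}n^{O(1)}$ for any $\delta>0$. This carries over to VC, since a planar graph has an independent set of size at least $n/4$.

**Table 1: Approximation ratios**

| Problem | Constraint graph | Previous results | Our results |
|---|---|---|---|
| VC | planar or minor-free | $1+\varepsilon$ [2, 6, 11] | |
| 2SAT | planar or minor-free | 2 [13] | $1+\varepsilon$ |
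| Unit 2VIP | planar or minor-free | 2 [3, 15] | $1+\varepsilon$ |
| 2SAT | two-layer grid | 2 [13] | as hard as general 2SAT |
| 2VIP, coefficients $\pm1,\pm2$ | planar | 2 [3, 15] | contains VC on string graphs |

Several of our tools are borrowed. Solutions are repaired by the propagation lemma of [3, 10]. The layers and the separators made of directed paths follow Thorup's work on planar reachability [21]. Portals are familiar from [1], and cutting each bag of a graph minor decomposition separately is due to Grohe [11].

Two further arguments make these tools work together. The first rounds a solution to a few portals on each path of implications, although rounding one path affects the others. The second pays for the cuts. A literal may be forced from bags at every depth of the decomposition, so it cannot be charged once per bag. We charge each bag only for the weight that it forces beyond what its ancestors have forced.

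Section 2 collects the facts on propagation. Section 3 treats a single bag, which suffices for planar graphs, and Section 4 presents the algorithm for minor-free graphs. Section 5 passes to integer variables and convex weights, and discusses the two restrictions.

## 2 Propagation and Forced Weight

Let $\varphi$ be a 2CNF formula in which every literal $a$ has a weight $w(a)\ge0$. An *assignment* of a set of variables is a set containing one literal of each. A *solution* is a satisfying assignment of all the variables. For a set $A$ of literals, $w(A)$ is its total weight, $\bar A$ is the set of its negations, and $A|_S$ is its part on the variables in $S$. The constraint graph is denoted by $G(\varphi)$. Arithmetic operations on weights take unit time.

**Definition 1:** A clause $a\vee b$ gives the *implications* $\bar a\to b$ and $\bar b\to a$. The *closure* $\mathrm{cl}(A)$ is the set of literals reachable from $A$ by zero or more implications. A set $A$ is *closed* if $\mathrm{cl}(A)=A$, and *consistent* if $A\cap\bar A=\emptyset$.

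**Observation 1:** Every solution is closed. If $A$ is closed, then every clause that involves a variable of $A$ contains a literal of $A$.

The following is the Boolean form of Lemma 2 of [3]. It goes back to Even, Itai and Shamir [10].

**Lemma 1:** If $x$ is a solution and $A$ is closed and consistent, then $x[A]=(x\setminus\bar A)\cup A$ is a solution, and $w(x[A])\le w(x)+w(A\setminus x)$.

**Proof:** The clauses that involve a variable of $A$ are satisfied by Observation 1. The other clauses are unaffected. The bound holds since weights are non-negative. □

**Definition 2:** The *forced weight* of a set $B$ of variables in a satisfiable formula $\varphi$ is
$$\kappa(\varphi,B)=\min\{w(\mathrm{cl}(x|_B)) : x\text{ is a solution of }\varphi\}.$$

**Lemma 2:** A solution $y$ with $w(\mathrm{cl}(y|_B))\le2\kappa(\varphi,B)$ can be found in polynomial time.

**Proof:** For each literal $a$ add a variable $p_a$ that costs $w(a)$ when true, and set all other weights to zero. Add the clause $p_a\to p_b$ for each implication $a\to b$, and the clause $a\to p_a$ for each literal $a$ on $B$. The cheapest extension of a solution $x$ to the new variables costs exactly $w(\mathrm{cl}(x|_B))$. Now apply the 2-approximation algorithm for 2SAT [3, 13]. □

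## 3 A Single Bag

In this section $B$ is a set of variables that lies almost on a surface. We show that, at a loss of a small fraction of its forced weight, its assignments can be restricted to a family that is easy to search.

**Definition 3:** A graph is *$q$-almost embeddable* if it is a union $H_0\cup H_1\cup\dots\cup H_p$, with $p\le q$, such that:

1. $H_0$ is embedded in a surface of Euler genus at most $q$, and avoids the interiors of $p$ disjoint disks.
2. $H_1,\dots,H_p$ are vertex-disjoint. The vertices that $H_i$ shares with $H_0$, called *boundary vertices*, lie around the $i$th disk in the order $v_{i,1},v_{i,2},\dots$
3. $H_i$ has a path decomposition $X_{i,1},X_{i,2},\dots$, with one bag for each of its boundary vertices, such that $v_{i,j}\in X_{i,j}$ and $|X_{i,j}|\le q$.

**Definition 4:** A *frame* of a formula $\psi$ is a graph $H$ on a set $B$ of variables such that:

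1. $H$ contains the subgraph of $G(\psi)$ induced by $B$.
2. The neighbors of each component of $G(\psi)-B$ form a clique of $H$.
3. $H$ is a subgraph of a $q$-almost embeddable graph, which is given together with the structure of Definition 3.

For example, a planar constraint graph is a frame of its own formula.

**Definition 5:** A *catalogue* is a tree decomposition of $H$ together with a list of assignments for each bag. An assignment of $B$ is *listed* if its restriction to every bag is in the list of that bag.

Every clique lies in some bag, so the usual dynamic program gives:

**Observation 2:** A sum of terms, each given by a table on a clique of $H$, can be minimized over the listed assignments in time polynomial in the size of the catalogue and of the tables.

For the rest of this section fix a satisfiable formula $\psi$, a frame $H$ on $B$, and an integer $k\ge4$. Let $n$ bound the number of variables and the order of the almost embeddable graph. Constants may depend on $q$, except for the one in $n^{O(1)}$.

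Take $y$ from Lemma 2, and exchange the names of the two literals of a variable where necessary, so that *all variables are true in $y$*. We identify a variable with its positive literal. Since $y$ is closed, positive literals imply only positive literals. We write $u\Rightarrow v$ for $v\in\mathrm{cl}(\{u\})$, and put
$$Y=\mathrm{cl}(B),\qquad R(S)=\{u\in B: u\Rightarrow v\text{ for some }v\in S\}.$$
Thus $w(Y)\le2\kappa(\psi,B)$. A *chain* is a subset of $B$ that can be ordered as $u_1\Rightarrow u_2\Rightarrow\cdots$. An *arc* is a pair $(u,v)$ that is adjacent in $H$ and has $u\Rightarrow v$.

**Observation 3:** If $u,v\in B$ and $u\Rightarrow v$, then a path of arcs leads from $u$ to $v$. For every $v\in Y$ there is a clique $\Gamma(v)$ of $H$ with $R(v)=R(\Gamma(v))$.

**Proof:** By Definition 4, consecutive visits of an implication path to $B$ are adjacent in $H$. For $v\in B$ take $\Gamma(v)=\{v\}$. For $v\notin B$ consider its component in $G(\psi)-B$, and take those neighbors of the component that imply $v$. □

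**Definition 6:** A set $D\subseteq B$ is an *ideal* if $R(D)=D$. It *saves* a variable $v\in Y$ if $R(v)\subseteq D$. The total weight of the variables that it saves is $\mathrm{sv}(D)$.

For a solution $x$, the set $D(x)$ of variables of $B$ that are false in $x$ is an ideal.

**Lemma 3:** For every solution $x$ and every ideal $D\subseteq D(x)$ there is a solution $x'$ with $D(x')=D$ and $w(x')\le w(x)+\mathrm{sv}(D(x))-\mathrm{sv}(D)$.

**Proof:** Let $A=\mathrm{cl}(B\setminus D)\subseteq y$ and $x'=x[A]$. Since $D$ is an ideal, $A\cap D=\emptyset$, so $D(x')=D$. Consider $v\in A\setminus x$. It is not saved by $D$, because $v\in A$. It is saved by $D(x)$, because it is false in $x$. The bound follows from Lemma 1. □

### 3.1 Layers

A *root path* of a rooted tree is a path that starts at the root. The next lemma adapts a standard construction [8, 9, 11] to trees that need not be breadth-first search trees.

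**Lemma 4:** Let $F$ be a rooted spanning tree of a component $K$ of $H$. In polynomial time one can find a tree decomposition of $K$ in which each bag is covered by $O(1)$ root paths of $F$.

**Proof:** First consider any connected graph of Euler genus $g$ with a rooted spanning tree. Triangulate a cellular embedding, and choose a spanning tree of the dual that crosses no tree edge. By Euler's formula at most $g$ *extra* edges are in neither tree. The dual tree is the tree of the decomposition. The bag of a face consists of the root paths of its three corners and of the ends of all extra edges.

Every edge lies in a bag. A vertex $v$ is either in all bags, or its subtree contains no end of an extra edge. In the latter case its bags are the faces met by a walk around that subtree. This walk crosses only edges of the dual tree, except that it crosses the parent edge of $v$ once. Hence the bags of $v$ are connected. We have a tree decomposition with at most $2g+3$ root paths per bag.

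For the general case we build a graph $H^+$ from $H_0$. Delete the vertices that are neither boundary vertices nor in $K$. In the $i$th disk draw the path $v_{i,1},v_{i,2},\dots$ and a center adjacent to all its vertices. Add a new root adjacent to the centers, and also to the root of $F$ if that is a non-boundary vertex of $H_0$. The Euler genus of $H^+$ is at most $3q$.

Make the new root the parent of its neighbors, and each center the parent of its boundary vertices. Every other vertex keeps its parent in $F$, which is possible since all its edges belong to $H_0$. This defines a spanning tree of $H^+$. A root path of this tree has at most one boundary vertex, and its other vertices from $K$ lie on one root path of $F$.

Decompose $H^+$ as above, and add $X_{i,j}$ to each bag that originally contains $v_{i,j}$. This covers the edges of $H_1,\dots,H_p$. The bags of each vertex remain connected because $v_{i,j}$ and $v_{i,j+1}$ are adjacent in $H^+$. After restriction to $K$, each bag is covered by $(6q+3)(q+1)$ root paths of $F$. □

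**Lemma 5:** In polynomial time one can find a set $Z\subseteq B$ with $w(\mathrm{cl}(Z))\le12\,w(Y)/k$, and a tree decomposition of $H-Z$ in which each bag is a union of $O(k)$ chains.

**Proof:** In each component of $H$ let $M_0$ consist of an arbitrary root, and let
$$
M_{i+1}=\begin{cases}
M_i\text{ together with its neighbors in }H, & i\equiv0\pmod 3\\
\mathrm{cl}(M_i)\cap B, & i\equiv1\pmod 3\\
R(M_i), & i\equiv2\pmod 3.
\end{cases}
$$
By Observation 3 these sets stay in the component, and they eventually exhaust it. The *layer* of $v$ is the least $i$ with $v\in M_i$. Any three consecutive steps include all three operations. Hence the layers of $u,v\in B$ differ by at most 3 whenever $u$ and $v$ are adjacent or $u\Rightarrow v$. Since $R(v)=R(\Gamma(v))$, every set $R(v)$ lies within ten consecutive layers.

For $0\le j<k$ let $Z_j$ consist of the layers congruent to $j$, $j+1$ or $j+2$ modulo $k$. A variable $v\in Y$ is in $\mathrm{cl}(Z_j)$ exactly when $R(v)$ meets $Z_j$, and this happens for at most 12 values of $j$. Let $Z$ be the set $Z_j$ whose closure is lightest. No edge jumps over three layers, so each component of $H-Z$ lies within $k$ consecutive layers.

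By Observation 3, $M_{i+1}$ is obtained from $M_i$ by a search along edges, arcs or reversed arcs. These searches define a spanning tree of each component of $H$. The layers do not decrease along a root path, and the part of the path in one layer is a single vertex or a path of arcs, hence a chain. Apply Lemma 4, restrict the result to each component of $H-Z$, and join the resulting decompositions into one tree. □

**Lemma 6:** The decomposition in Lemma 5 can be taken to be rooted, with $d=O(k\log n)$ levels, so that each bag is a union of $\mu=O(k)$ chains, and the vertices of a bag that are not in its parent bag form one chain.

**Proof:** A tree $T$ has a tree decomposition of width at most 5 and depth $O(\log|T|)$, computable in polynomial time [4]. Apply this to the tree of the decomposition from Lemma 5, and replace each set of at most six nodes by the union of their bags. The result is a tree decomposition of $H-Z$ of depth $O(\log n)$, with $O(k)$ chains per bag. Above each bag insert a path of bags that starts from its intersection with the parent bag and adds its chains one at a time. The parent bag of the root is taken to be empty. □

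### 3.2 Portals

A solution is false on a prefix of every chain. Lemma 5 therefore leaves $n^{O(k)}$ possible assignments for each bag. We now reduce this number to $(k\log n)^{O(k)}$.

For a node $s$ of the decomposition from Lemma 6, let $Q_s$ be its bag, let $Q_s^-$ be the parent bag, and let $C_s=Q_s\setminus Q_s^-$ be its new chain. Let $U_s$ be the union of the new chains of $s$ and of its descendants, and let
$$Y_s=\{v\in Y:\Gamma(v)\cap U_s\ne\emptyset\}.$$

**Observation 4:** The vertices of $U_s$ occur only in the bags of the subtree of $s$, and all their neighbors in $H$ lie in $U_s\cup Q_s^-\cup Z$. Moreover, $\sum_s w(Y_s)\le d\,w(Y)$.

**Proof:** The first sentence follows from the definition of a tree decomposition. The clique $\Gamma(v)\setminus Z$ lies in the bag of some node, and $v\in Y_s$ only if $s$ is that node or one of its ancestors. □

Fix an order $u_1\Rightarrow u_2\Rightarrow\cdots$ of $C_s$. The *mass* of $u_j$ is the total weight of the variables $v\in Y_s$ for which $u_j$ is the last element of $C_s$ in $R(v)$. Scan the chain, and declare the current element a *portal* whenever the mass accumulated since the previous portal exceeds $w(Y_s)/(kd)$. Let $P_s$ be the set of portals.

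**Observation 5:** $|P_s|\le kd$, and an interval of $C_s$ without portals has mass at most $w(Y_s)/(kd)$.

Let $\hat P_s$ be the set of portals of $s$ and of all its ancestors. Our catalogue has the bags $Q_s\cup Z$. For every $P\subseteq\hat P_s$ with $|P|\le\mu$, the list of $s$ contains the assignment whose set of false variables is $R(P)\cap Q_s$. Thus a list has at most $(kd^2+1)^\mu=(k\log n)^{O(k)}$ entries.

The routine in Figure 1 shrinks an ideal until it fits the catalogue. It is used only in the analysis.

> **Routine** *Round*$(D)$
>
> $D\leftarrow D\setminus\mathrm{cl}(Z)$
> For each node $s$, parents before children, do
> &emsp;&emsp;$I_s\leftarrow(C_s\cap D)\setminus R\big(D\cap(Q_s^-\cup P_s)\big)$
> &emsp;&emsp;$D\leftarrow D\setminus\mathrm{cl}(I_s)$
> Return $D$

**Figure 1:** Routine *Round*.

Removing a closed set from an ideal leaves an ideal, so $D$ is an ideal throughout.

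**Lemma 7:** The step for node $s$ removes only vertices of $U_s$, and removes no vertex of $Q_s^-\cup P_s$.

**Proof:** By definition, no vertex of $I_s$ implies a vertex of $D\cap(Q_s^-\cup P_s)$. This proves the second claim. Let $v$ be a removed vertex, and take a path of arcs from $I_s$ to $v$. All its vertices are in $D$, since $D$ is an ideal, and hence all of them are removed. The path therefore avoids $Q_s^-$ and $Z$. It starts in $U_s$, so by Observation 4 it stays there. □

**Lemma 8:** The assignment of $B$ whose set of false variables is the output of *Round* is listed.

**Proof:** The output is disjoint from $Z$. By Lemma 7 and Observation 4, neither $D\cap Q_s$ nor $D\cap\hat P_s$ changes after the step for $s$. We show by induction on the depth of $s$ that after this step
$$D\cap Q_s\subseteq R(D\cap\hat P_s).$$
For the vertices of $D\cap Q_s^-$ this follows from the induction hypothesis. A vertex that remains in $D\cap C_s$ implies a vertex of $D\cap(Q_s^-\cup P_s)$, which also remains by Lemma 7. That vertex is a portal, or it implies a portal in $D$ by the induction hypothesis.

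Now take the at most $\mu$ chains that make up $Q_s$. For each chain that meets $D$, choose a portal of $D\cap\hat P_s$ that is implied by its last vertex in $D$. The chosen set $P$ satisfies $D\cap Q_s\subseteq R(P)\subseteq D$, and so $D\cap Q_s=R(P)\cap Q_s$. □

**Lemma 9:** *Round* decreases $\mathrm{sv}(D)$ by at most $13\,w(Y)/k$.

**Proof:** A variable that ceases to be saved in the first line belongs to $\mathrm{cl}(Z)$. By Lemma 5 these variables weigh at most $12\,w(Y)/k$.

Suppose that $v$ ceases to be saved in the step for $s$, and let $D$ be the ideal before that step. Then $R(v)\subseteq D$, and $R(v)$ contains some $u\in I_s$. The vertex $u$ implies a member of $\Gamma(v)\subseteq D$. That member is removed, so it lies in $U_s$ by Lemma 7. Hence $v\in Y_s$.

The set $I_s$ is the difference of two prefixes of $C_s$. It is therefore an interval that ends at the last vertex of $C_s\cap D$, and it contains no portal. Since $R(v)\subseteq D$ meets $I_s$, the last element of $C_s$ in $R(v)$ lies in $I_s$. Thus $w(v)$ is counted in the mass of $I_s$. By Observations 4 and 5 the loop loses at most $\sum_s w(Y_s)/(kd)\le w(Y)/k$. □

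**Theorem 1:** Given a satisfiable formula $\psi$, a frame on $B$ and an integer $k\ge4$, one can construct in time $(k\log n)^{O(k)}n^{O(1)}$ a catalogue with the following property. For every solution $x$ there is a solution $x'$ such that $x'|_B$ is listed and
$$w(x')\le w(x)+\frac{26}{k}\,\kappa(\psi,B).$$

**Proof:** Apply Lemma 3 to the output of *Round*$(D(x))$, and use Lemmas 8 and 9 together with $w(Y)\le2\kappa(\psi,B)$. □

For a planar formula take $H=G(\psi)$. Then $\kappa(\psi,B)$ is the optimum, and Observation 2 yields a $(1+26/k)$-approximation.

## 4 From One Bag to Minor-Free Graphs

We use the structure theorem of Robertson and Seymour [20], in the algorithmic form of [12]. For every $h$ there is a constant $q$ such that every $K_h$-minor-free graph has a rooted tree decomposition with the following properties:

1. Adjacent bags share at most $q$ vertices.
2. Every torso becomes $q$-almost embeddable after the deletion of at most $q$ *apex* vertices.

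Here the *torso* of a bag is its induced subgraph, with its intersections with the adjacent bags turned into cliques. For fixed $h$ all this structure can be computed in polynomial time, with an exponent independent of $h$.

Take such a decomposition of $G(\varphi)$. For a node $t$ let $\beta_t$ be its bag, and let $\alpha_t$ be the intersection of $\beta_t$ with the parent bag. At the root $\alpha_t=\emptyset$. Above each node $t$ insert a new node whose bag consists of $\alpha_t$ and the apex vertices of $t$. The apex vertices now belong to $\alpha_t$, and the new bags have bounded size. After increasing $q$ we therefore have:

**Observation 6:** For every node $t$, $|\alpha_t|\le q$, and the torso of $t$ minus $\alpha_t$ is a subgraph of a $q$-almost embeddable graph.

Let $V_t$ be the union of the bags in the subtree of $t$, and let $\varphi_t$ consist of the clauses with all their variables in $V_t$. We write $\mathrm{cl}_t$ for closure in $\varphi_t$, and $w_t(A)$ for the weight of the literals of $A$ on $V_t\setminus\alpha_t$. Below, $t'$ ranges over the children of $t$. The set $V_t\setminus\alpha_t$ is the disjoint union of $\beta_t\setminus\alpha_t$ and the sets $V_{t'}\setminus\alpha_{t'}$. Each clause of $\varphi_t$ lies within $\beta_t$ or belongs to some $\varphi_{t'}$.

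**Definition 7:** An assignment $\sigma$ of $\alpha_t$ is *extendable* if some solution of $\varphi_t$ contains it. In this case $\mathrm{OPT}_t(\sigma)$ is the minimum of $w_t$ over such solutions, and $f_t(\sigma)=w_t(\mathrm{cl}_t(\sigma))$.

The algorithm appears in Figure 2. For each extendable $\sigma$ it computes a solution $\mathrm{sol}_t(\sigma)$ of $\varphi_t$ that contains $\sigma$. For an assignment $\xi$ of $\beta_t$ we write $\xi_{t'}=\xi|_{\alpha_{t'}}$, and define
$$\mathrm{val}_t(\xi)=w_t(\xi)+\sum_{t'}w_{t'}\big(\mathrm{sol}_{t'}(\xi_{t'})\big).$$
This value is $\infty$ if $\xi$ violates a clause or if some $\xi_{t'}$ is not extendable. When it is finite, $\xi\cup\bigcup_{t'}\mathrm{sol}_{t'}(\xi_{t'})$ is a solution of $\varphi_t$ whose $w_t$-weight is $\mathrm{val}_t(\xi)$.

> **Algorithm** *Scheme*$(\varphi,\varepsilon)$
>
> If $\varphi$ is unsatisfiable then return "fail"
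> $k\leftarrow\lceil52/\varepsilon\rceil$
> For each node $t$, children before parents, and each extendable $\sigma$ do
> &emsp;&emsp;$A\leftarrow\mathrm{cl}_t(\sigma)$
> &emsp;&emsp;$\psi\leftarrow\varphi_t$ without the variables of $A$ and the clauses that involve them
> &emsp;&emsp;$B\leftarrow$ the variables of $\psi$ in $\beta_t$
> &emsp;&emsp;$H\leftarrow$ the subgraph of the torso of $t$ induced by $B$
> &emsp;&emsp;Construct the catalogue of Theorem 1 for $\psi$, $H$ and $k$
> &emsp;&emsp;Minimize $\mathrm{val}_t(\xi)$ over $\xi=A|_{\beta_t}\cup\eta$, where $\eta$ is listed
> &emsp;&emsp;$\mathrm{sol}_t(\sigma)\leftarrow\xi\cup\bigcup_{t'}\mathrm{sol}_{t'}(\xi_{t'})$
> Return $\mathrm{sol}_{\mathrm{root}}(\emptyset)$

**Figure 2:** The approximation scheme.

Fix one iteration. By Observation 1, the solutions of $\varphi_t$ that contain $\sigma$ are exactly the unions of $A$ with a solution of $\psi$. Every component of $G(\psi)-B$ lies in one set $V_{t'}\setminus\alpha_{t'}$, so its neighbors lie in the clique $\alpha_{t'}\cap B$. Thus $H$ is a frame of $\psi$. Put $\kappa=\kappa(\psi,B)$.

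The next lemma shows that, however the bag is assigned, the weight known to be forced grows by at least $\kappa$. This growth pays for the rounding.

**Lemma 10:** If $x$ is a solution of $\varphi_t$ that contains $\sigma$, and $\xi=x|_{\beta_t}$, then
$$w_t(\xi)+\sum_{t'}f_{t'}(\xi_{t'})\ \ge\ f_t(\sigma)+\kappa .$$

**Proof:** Consider an implication path of $\varphi_t$ that starts in $\xi$. All its literals are in $x$, so its last literal on $\beta_t$ is in $\xi$. If the path continues beyond that literal, it stays in one set $V_{t'}\setminus\alpha_{t'}$, and the literal is in $\xi_{t'}$. Hence
$$\mathrm{cl}_t(\xi)\subseteq\xi\cup\bigcup_{t'}\mathrm{cl}_{t'}(\xi_{t'}),$$
and the left side of the inequality is at least $w_t(\mathrm{cl}_t(\xi))$.

On the other hand, $\mathrm{cl}_t(\xi)$ contains $A$, and it contains the closure of $x|_B$ in $\psi$. The latter set avoids the variables of $A$, including those of $\alpha_t$, and by Definition 2 it weighs at least $\kappa$. □

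**Theorem 2:** For $0<\varepsilon\le1/2$, Algorithm *Scheme* is a $(1+\varepsilon)$-approximation algorithm for 2SAT with non-negative literal weights and a $K_h$-minor-free constraint graph.

**Proof:** We prove by induction from the leaves that for every extendable $\sigma$,
$$w_t(\mathrm{sol}_t(\sigma))\le(1+\varepsilon)\,\mathrm{OPT}_t(\sigma)-\varepsilon f_t(\sigma).$$
At the root this gives the theorem.

Apply Theorem 1 to an optimal solution of $\psi$, and add $A$ to the result. We get a solution $x'$ of $\varphi_t$ that contains $\sigma$, such that $x'|_B$ is listed and $w_t(x')\le\mathrm{OPT}_t(\sigma)+26\kappa/k$. The assignment $\xi=x'|_{\beta_t}$ is a candidate in the minimization. Each $\xi_{t'}$ is extendable, and $\mathrm{OPT}_{t'}(\xi_{t'})\le w_{t'}(x')$. Therefore
$$
\begin{array}{rcll}
w_t(\mathrm{sol}_t(\sigma))
&\le& w_t(\xi)+\sum_{t'}\big((1+\varepsilon)w_{t'}(x')-\varepsilon f_{t'}(\xi_{t'})\big) & \text{[Induction]}\\[2pt]
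&=& (1+\varepsilon)w_t(x')-\varepsilon\big(w_t(\xi)+\sum_{t'}f_{t'}(\xi_{t'})\big) & \\[2pt]
&\le& (1+\varepsilon)\big(\mathrm{OPT}_t(\sigma)+26\kappa/k\big)-\varepsilon f_t(\sigma)-\varepsilon\kappa & \text{[Lemma 10]}\\[2pt]
&\le& (1+\varepsilon)\,\mathrm{OPT}_t(\sigma)-\varepsilon f_t(\sigma). & [k\ge52/\varepsilon]
\end{array}
$$
□

**Theorem 3:** For fixed $h$, Algorithm *Scheme* can be implemented in deterministic time $(1/\varepsilon)^{O(1/\varepsilon)}n^{O(1)}$, where the exponent of $n$ is an absolute constant.

**Proof:** Each node has at most $2^q$ assignments $\sigma$, and extendability is an instance of 2SAT feasibility [10]. As a function of $\eta$, $\mathrm{val}_t$ is a sum of terms on single variables, on clauses, and on the sets $\alpha_{t'}\cap B$. All of these are cliques of $H$ of bounded size. By Theorem 1 and Observation 2 the total time is $(k\log n)^{O(k)}n^{O(1)}$. Finally, $(\ln n)^j\le j!\,n$ for every $j$, so $(\log n)^{O(k)}\le k^{O(k)}n$. □

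## 5 Generalizations

### 5.1 Integer Variables and Convex Weight Functions

Consider a unit system with the objective $\omega(x)=\sum_i\omega_i(x_i)$. Each $\omega_i$ is a convex piecewise linear function on the real interval $[\ell_i,u_i]$, given by its pieces. The continuous relaxation is then a linear program. If it is infeasible, so is the system. Otherwise let $z$ be an optimal solution of it.

The following persistency property is essentially known; see Kimura and Nakashima [17] for linear objectives and Hirai [14] for convex ones. We include a short proof.

**Lemma 11:** Let $x$ be a feasible integer solution, and let $x'_i$ be the element of $\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$ nearest to $x_i$. Then $x'$ is feasible and $\omega(x')\le\omega(x)$.

**Proof:** The definition of $x'$ commutes with negating a variable. We may therefore assume that the constraint under discussion is $x_i+x_j\ge c$. If neither variable decreases, $x'$ satisfies it. Otherwise, say, $x'_i=\lceil z_i\rceil$, and then $x'_i+x'_j\ge\lceil z_i\rceil+\lfloor z_j\rfloor>c-1$. Thus $x'$ is feasible.

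Let $e=x-x'$. We claim that $z+\tau e$ is feasible for the relaxation when $\tau>0$ is small. The bounds hold since a nonzero $e_i$ points from $z_i$ towards $x_i$. Consider a tight constraint $z_i+z_j=c$ with, say, $e_i<0$. Then $x_i<x'_i=\lfloor z_i\rfloor$, so $x_j>c-\lfloor z_i\rfloor=\lceil z_j\rceil=x'_j$. Hence $e_i+e_j=x_i+x_j-c\ge0$, which proves the claim.

Whenever $e_i\ne0$, the point $x'_i$ lies between $z_i$ and $x_i$. By the optimality of $z$ and by convexity,
$$0\le\omega(z+\tau e)-\omega(z)\le\tau\big(\omega(z+e)-\omega(z)\big)\le\tau\big(\omega(x'+e)-\omega(x')\big).$$
Since $x'+e=x$, the lemma follows. □

**Corollary 4:** Fix $h$. For a feasible unit 2VIP system with a $K_h$-minor-free constraint graph and non-negative, convex, piecewise linear weight functions, a $(1+\varepsilon)$-approximation can be found in time $(1/\varepsilon)^{O(1/\varepsilon)}n^{O(1)}$ plus the time for one linear program.

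**Proof:** Represent the choice between $\lfloor z_i\rfloor$ and $\lceil z_i\rceil$ by a Boolean variable, and give its two literals the corresponding values of $\omega_i$. For each constraint, exclude each violating pair of values by a clause. The constraint graph gains no edges, and by Lemma 11 the optimum is unchanged. Apply Theorems 2 and 3. □

In particular, for fixed $\varepsilon$ the running time is polynomial in the input length, however large the ranges are.

**Remark 1:** For a linear objective with weights of both signs, subtract the smaller of the two literal weights of each Boolean variable from both. The resulting optimum is at most $\sum_i|w_i|$. We therefore obtain an additive error of at most $\varepsilon\sum_i|w_i|$, independently of the ranges.

### 5.2 Other Graphs and Other Coefficients

Baker's scheme for VC extends to some graphs with large clique minors, such as the $n\times n\times2$ grid. For 2SAT there is no such extension.

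**Theorem 5:** Every 2SAT instance on $n$ variables can be transformed in polynomial time into an instance whose constraint graph is a subgraph of the $n\times n\times2$ grid, with a weight-preserving bijection between the solutions.

**Proof:** Use variables $x_{i,j}$ in one layer and $x'_{i,j}$ in the other. Impose the equalities $x_{i,j}=x_{i,j+1}$, $x'_{i,j}=x'_{i+1,j}$ and $x_{i,i}=x'_{i,i}$. Then $x_{i,j}$ is a copy of $x_i$, and $x'_{i,j}$ is a copy of $x_j$. Place the clauses on $x_i,x_j$ on the adjacent pair $x_{i,j},x'_{i,j}$. Give $x_{i,i}$ the weights of $x_i$, and give all other variables weight zero. □

By the hardness of approximating VC [7], 2SAT has no approximation scheme on these graphs unless P = NP.

Our last result shows that the coefficient 2 allows two constraints to propagate across each other in the plane. A *string graph* is the intersection graph of curves in the plane. We assume that it is given by the arrangement of simple curves that meet only in proper crossings, with no three curves through one point.

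**Theorem 6:** Weighted VC on string graphs reduces in polynomial time, preserving approximation ratios, to 2VIP with a planar constraint graph, ranges contained in $\{0,1,2\}$ and coefficients in $\{\pm1,\pm2\}$.

**Proof:** The crossings divide each curve into pieces. Give each piece a 0/1 variable. The first piece of a curve carries the weight of the curve, and all other weights are zero. Give each crossing a variable $z\in\{0,1,2\}$. Let $p,p'$ be the pieces of one curve before and after the crossing, and let $r,r'$ be those of the other curve. Impose
$$z\le2p,\qquad p'\le z,\qquad z+2r\ge2,\qquad z+r'\le2 .$$
The constraint graph is drawn along the curves, so it is planar.

In a feasible solution, $p=0$ forces $z=0$ and $p'=0$, while $r=0$ forces $z=2$ and $r'=0$. Hence a curve whose first piece is 0 is 0 throughout, and no two such curves cross. The other curves form a vertex cover of the same weight as the solution.

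Conversely, given a vertex cover, set the pieces of its curves to 1 and all other pieces to 0. Set $z=0$ if $p=0$, set $z=2$ if $r=0$, and set $z=1$ otherwise. This is a feasible solution of the same weight. □

The best published polynomial-time ratio that we know for VC on string graphs is $11/6$, for the unweighted case [5]. An extension of Corollary 4 to general coefficients would give an efficient approximation scheme for the weighted case. We do not obtain such an extension here.
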